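# Causal Component Analysis with One Intervention Missing

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal Component Analysis (CauCA) seeks to recover $d$ causally related latent variables from nonlinear mixtures, given their graph. One perfect intervention per node is sufficient, and in the worst case it is necessary. We determine how far this count can be lowered for an individual model, when the competing explanations remain fully nonparametric. No smooth model is identified by $d-2$ interventions. For $d-1$, we give an exact graphical criterion for whether a node can be left without an intervention. Where the criterion holds, we construct a model that is identified up to elementwise reparametrization. Where it fails, we construct spurious solutions for every smooth model satisfying interventional discrepancy. Almost every DAG has a node that meets the criterion. The saving also occurs in simple models: three variance-changing interventions identify a centred linear Gaussian star on four nodes. The missing information comes from the null set on which interventional discrepancy is allowed to fail.

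## 1 Introduction

Latent variables cannot be recovered from i.i.d. nonlinear mixtures, even when they are independent [2]. Interventions change this. Liang et al. [1] introduced CauCA, in which the latent causal graph is known, and proved that one perfect stochastic intervention per node identifies all $d$ variables. For independent components, $d-1$ interventions suffice [1, Prop. 4.6]. If the omitted node has a parent, however, the model class is not identifiable [1, Prop. 4.3]. Together with similar results for linear models [3, 4], this suggests that causal dependence always costs the last intervention.

These lower bounds exhibit one bad model in the class. They do not say whether the model that generated the data is identified, and [1, Prop. 4.3] does not cover an omitted root. A positive answer may look unlikely. With $d-1$ interventions, the likelihood ratios between datasets locate an observation only up to a curve. The omitted variable and all its descendants can vary along that curve.

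We show that the last intervention can nevertheless be saved, and we determine the graphs on which this is possible.

**Structure and Contributions.** We fix notation in §2 and the problem in §3. The results are in §4, followed by related work (§5) and a discussion (§6). All proofs are in the appendix. Our main contributions are:

- A necessary and sufficient graphical condition for some model to be identified without intervening on a given node (Thm. 4.2). It gives the least number of perfect single-node interventions on distinct targets for every DAG (Cor. 4.4).
- An explicit family, including linear Gaussian stars, that is identified by $d-1$ interventions against all nonparametric alternatives (Thm. 4.6).

## 2 Preliminaries

**Notation.** Let $G$ be a DAG on $[d]=\{1,\dots,d\}$, with $d\ge2$. The *family* of node $i$ is $F_i=\mathrm{pa}(i)\cup\{i\}$. Two sets are *nested* if one contains the other. We write $[a,b]$ for a range of nodes, and $\gamma$ for the standard normal density or law in any dimension. An *$F$-slice* is a set $\{z\in\mathbb R^d:z_F=a\}$.

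**Models and interventions.** A *model* consists of a $C^1$-diffeomorphism $f$ of $\mathbb R^d$, causal mechanisms $p_i(z_i\mid z_{\mathrm{pa}(i)})$, and intervened mechanisms. All mechanisms are positive and $C^1$. A perfect intervention on $i$ replaces $p_i$ by a density $\tilde p_i(z_i)$. We observe the law of $f(Z)$ in the unintervened regime and in each interventional regime.

A model is *smooth* if its mechanisms are $C^\infty$. It is *regular* if it is smooth and satisfies interventional discrepancy [1, Asm. 4.1], which says that for every target $i$,

$$r_i:=p_i/\tilde p_i\quad\text{satisfies}\quad \partial_i r_i\ne0\ \text{ almost everywhere.}$$

## 3 Problem Setting

The *design omitting $u$* consists of the unintervened regime and one perfect intervention on each node $i\neq u$. We write $D$ for the set of strict descendants of $u$, and put $W=D\cup\{u\}$ and $N=[d]\setminus W$.

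**Definition 3.1 (Identified model).** A *competitor* of a model is any model with the same graph, design and observed laws. Let $f'$ be its mixing function and $\varphi=f'^{-1}\circ f$. The model is *identified* if, for every competitor, $\varphi$ is elementwise: $\varphi(z)=(h_1(z_1),\dots,h_d(z_d))$.

Elementwise ambiguity is unavoidable [1]. Competitors need not be smooth, faithful to $G$, or satisfy interventional discrepancy. Whether a model is identified does not depend on $f$.

For the design omitting $u$, put $\mu=p_u\prod_{i\ne u}\tilde p_i$. Let $q_i,\tilde q_i,r_i',\mu'$ be the corresponding objects of a second model. The latent densities in the $d$ regimes are $\mu\prod_{k\ne u} r_k$ and $\mu\prod_{k\ne u,i}r_k$. Hence the second model is a competitor exactly when, everywhere,

$$r_i'\circ\varphi=r_i\quad(i\ne u),\qquad \mu=(\mu'\circ\varphi)\,|\det D\varphi|. \tag{1}$$

## 4 Theory

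### 4.1 Identifiability with an omitted node

**Definition 4.1.** The node $u$ is *surrounded* [5, 6] if some parent of $u$ is a parent of every child of $u$. A node $c\in D$ is a *bottleneck* for $u$ if every family that meets $F_c\cap W$ is nested with $F_c$. We call $u$ *dispensable* if it is not surrounded and has no bottleneck.

We can now state the main result.

**Theorem 4.2.** *Consider any DAG $G$ and the design omitting $u$.*

*(i) If $u$ is dispensable, there is an identified regular model in which every causal mechanism depends on each of its parents.*

*(ii) If $u$ is not dispensable, every regular model has a regular competitor for which $\varphi$ is not elementwise, even after permuting coordinates.*

The idea for (i) is as follows. In every competitor, the critical set of $r_i'$ is a union of $F_i$-slices. An isolated critical point of the true ratio therefore forces $\varphi$ to map a particular slice onto a slice. We let such points accumulate on a hyperplane, and show that on this hyperplane $\varphi$ is the identity, up to signs, in all coordinates outside $F_i$. Comparing the hyperplanes of two non-nested families then determines the mechanisms. A bottleneck is a node for which no suitable second family exists. Part (ii) shows that it really does produce spurious solutions.

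A second intervention can never be saved. The next statement extends [1, Prop. 4.7] to every smooth model, using the rotations of [2].

**Proposition 4.3.** *No smooth model is identified by the unintervened regime and at most $d-2$ interventions, whether perfect, imperfect or fat-hand.*

Let $\kappa(G)$ be the least number of perfect single-node interventions on distinct targets that identifies some regular model on $G$.

**Corollary 4.4.** *We have $\kappa(G)=d-1$ if $G$ has a dispensable node, and $\kappa(G)=d$ otherwise. In particular:*

*(a) If the skeleton of $G$ has no triangle, a non-isolated node is dispensable unless it is a sink, or a root whose only child is a sink.*

*(b) If the edges $i\to j$, $i<j$, are present independently with probability $1/2$, then $\kappa(G)=d-1$ with probability at least $1-(d-1)(3/4)^{d-2}$.*

*(c) A complete DAG has $\kappa(G)=d$.*

| Graph | Dispensable nodes | $\kappa(G)$ |
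|---|---|---|
| Empty graph | all | $d-1$ |
| $1\to2$, or $1\to3\leftarrow2$ | none | $d$ |
| Chain with $d\ge3$ | all but the last | $d-1$ |
| $1\to\{2,3\}\to4$ | $1,2,3$ | $d-1$ |
| The same graph with $1\to4$ added | none | $d$ |

**Remark 4.5.** A competitor for a subgraph of $G$ is also one for $G$. Applying Thm. 4.2(ii) to a single edge at $u$ shows that the whole *class* is non-identifiable whenever $u$ is not isolated. This extends [1, Prop. 4.3] to roots, and explains why positive results must concern individual models.

A learner who knows only the causal order uses the complete DAG. With $d$ interventions this costs nothing [1, App. E]. With $d-1$, by (c), that learner identifies no regular model. Knowing the absent edges can thus be worth exactly one intervention.

### 4.2 Special Case: Three Gaussian children

The models in Thm. 4.2(i) are built for the purpose. On some graphs, ordinary models will do.

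**Theorem 4.6.** *Consider a regular model and the design omitting $u$. Suppose that $u$ has a set $A$ of at least three children that have no other parent and no child. For $i\in A$, suppose that*

$$p_i(\cdot\mid z_u)=\mathcal N(m_i(z_u),\sigma_i^2),\qquad \tilde p_i=\mathcal N(0,\tau_i^2),\qquad \tau_i\ne\sigma_i,$$

*where $m_i(0)=0$ and $m_i'$ never vanishes. For $k\in D\setminus A$, suppose that $z_k\mapsto r_k$ is a diffeomorphism onto $(0,\infty)$ for all parent values. Then the model is identified.*

For example, let $Z_i=Z_1+\varepsilon_i$ for $i=2,3,4$, where $Z_1$ and the $\varepsilon_i$ are independent standard normals. Let each intervention redraw one child from its own marginal $\mathcal N(0,2)$. All four variables are then identified under any mixing function. The learner is not told that anything is Gaussian or linear.

## 5 Related Work

**Counting interventions.** The closest work is [1], whose likelihood-ratio and triangularity arguments we reuse. Squires et al. [3] prove that one intervention per node is necessary in the worst case under linear mixing. Buchholz et al. [4] treat linear Gaussian latents under nonlinear mixing, with all nodes intervened on and with Gaussian competitors. They also exploit the level sets of quadratic log-ratios, and show that $d-2$ interventions do not give linear identifiability. Nonparametric results for unknown graphs of arbitrary size use two interventions per node [5, 7]. Li et al. [8] give sufficient graphical conditions for disentanglement with a known graph and hidden confounding. Logarithmically many environments suffice for linear models [9] or paired samples [10], which Prop. 4.3 rules out in our setting. We know of no earlier result that identifies a connected nonparametric model from $d-1$ unpaired interventions.

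**Borrowed ideas.** The ambiguity at surrounded nodes is known from soft interventions [5, 6]. Lemma A.1(c) is a version of a lemma of Brehmer et al. [11]. Completeness arguments and the use of three conditionally independent measurements are classical [12], though there the measurements are observed directly. The vector field in App. D is Nambu's [13].

## 6 Discussion

**Limitations.** **(i) Existence:** Thm. 4.2(i) shows that no lower bound valid for all regular models can exceed $\kappa(G)$. It does not say that a generic model is identified. **(ii) Estimation:** the proofs use exact distributions and differentiability on null sets, and we make no finite-sample claim. **(iii) Designs:** we leave open whether $d-1$ interventions of another kind can succeed on a graph with no dispensable node.

**The role of interventional discrepancy.** The words "almost everywhere" in this assumption look like a technical allowance. Both of our positive results obtain the missing information from the exceptional set that they permit.

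## References

1. W. Liang, A. Kekić, J. von Kügelgen, S. Buchholz, M. Besserve, L. Gresele, B. Schölkopf. Causal Component Analysis. NeurIPS, 2023.
2. A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 1999.
3. C. Squires, A. Seigal, S. Bhate, C. Uhler. Linear causal disentanglement via interventions. ICML, 2023.
4. S. Buchholz et al. Learning linear causal representations from interventions under general nonlinear mixing. NeurIPS, 2023.
5. B. Varıcı et al. Score-based causal representation learning: Linear and general transformations. *JMLR*, 2025.
6. J. Jin, V. Syrgkanis. Learning causal representations from general environments: Identifiability and intrinsic ambiguity. arXiv:2311.12267.
7. J. von Kügelgen et al. Nonparametric identifiability of causal representations from unknown interventions. NeurIPS, 2023.
8. A. Li, Y. Pan, E. Bareinboim. Disentangled representation learning in non-Markovian causal systems. NeurIPS, 2024.
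9. I. Lee, T. Jin, B. Aragam. Beyond identifiability: Learning causal representations with few environments and finite samples. arXiv:2603.25796.
10. H. Cao et al. Logarithmic interventions suffice for nonlinear causal representation learning. arXiv:2612.07642.
11. J. Brehmer, P. de Haan, P. Lippe, T. Cohen. Weakly supervised causal representation learning. NeurIPS, 2022.
12. Y. Hu, S. Schennach. Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 2008.
13. Y. Nambu. Generalized Hamiltonian dynamics. *Physical Review D*, 1973.

# Appendix

**Overview.** App. A contains shared lemmata. App. B proves the lower bounds and Cor. 4.4. App. C proves Thm. 4.2(i), and App. D proves Thm. 4.6.

## A Lemmata

**Lemma A.1.** *Let $\psi$ be a $C^1$-diffeomorphism of $\mathbb R^n$.*

*(a) Suppose that $g_i$ and $g_i\circ\psi^{-1}$, for $i\le l$, are $C^1$ functions of the first $l$ coordinates. Wherever $dg_1,\dots,dg_l$ are independent, $\partial_j\psi_i=0$ for $i\le l<j$.*

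*(b) If these derivatives vanish everywhere, $\psi_{[l]}$ is a diffeomorphism of $\mathbb R^l$.*

*(c) If they vanish everywhere for every $l$, and $\psi$ preserves $\gamma$, then $\psi_i=\pm z_i$ for all $i$.*

*Proof.* (a) The span of the $dg_i$ lies in both $\mathrm{span}(dz_1,\dots,dz_l)$ and $\mathrm{span}(d\psi_1,\dots,d\psi_l)$, and all three spaces have dimension $l$. (b) The inverse Jacobian has the same zero block, so $(\psi^{-1})_{[l]}$ inverts $\psi_{[l]}$. (c) By induction and change of variables for $\psi_{[l]}$, the monotone map $z_l\mapsto\psi_l$ preserves $\gamma$ for all values of the earlier coordinates. So it is $\pm z_l$, and the sign is constant by continuity. ∎

**Normalization.** In Apps. C and D we order the nodes topologically with $N=[u-1]$. Elementwise changes of coordinates do not affect whether $\varphi$ is elementwise, so we arrange that $\tilde p_i=\tilde q_i=\gamma$. For $l<u$, the differentials of $r_1,\dots,r_l$ are independent on a dense set. Lemma A.1 and (1) therefore give, after changing signs in the competitor,

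$$\varphi_N(z)=z_N. \tag{2}$$

A *leaf* of an $F$-slice is a subset obtained by also fixing $z_N$. Its free coordinates are $z_{W\setminus F}$.

**Lemma A.2.** *Let $S$ be an $F$-slice.*

*(a) If $S$ is a connected component of a set $E$, and $\varphi(E)$ is a union of $F$-slices, then $\varphi(S)$ is an $F$-slice.*

*(b) If $\varphi(S)$ is an $F$-slice and $J=|\det\partial\varphi_F/\partial z_F|$ is constant on $S$, then $\varphi$ maps each leaf of $S$ onto a leaf, carrying the conditional law of $\mu$ to that of $\mu'$.*

*Proof.* (a) The component $\varphi(S)$ contains a slice. That slice is a closed submanifold of the same dimension, so it is open and closed in $\varphi(S)$. (b) On $S$ the Jacobian is block triangular. By (2), $|\det D\varphi|$ is $J$ times the absolute Jacobian determinant of the leaf map. Now normalize both sides of the density identity in (1). ∎

We also use *completeness* of the normal location family. If $g$ is continuous and either bounded or nonnegative, and $\int g(w)\gamma(w-\alpha)\,dw=C<\infty$ for all $\alpha$, then $g\equiv C$. This follows from uniqueness of Laplace transforms.

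## B Proofs of the lower bounds

### B.1 Proof of Thm. 4.2(ii)

**Surrounded node.** Suppose that $j$ is a parent of $u$ and of all its children. Let $\varphi$ replace $z_u$ by $z_u+z_j$. Transforming the mechanisms of $u$ and its children accordingly introduces no new parent, and gives a regular competitor.

**Bottleneck.** Let $c$ be a bottleneck. The definition has two consequences.

- If $i\in F_c\cap W$ and $i\ne c$, then $F_i\subseteq\mathrm{pa}(c)$, since $c\notin F_i$. Following a path from $u$ to $c$ backwards gives $F_u\subseteq\mathrm{pa}(c)$.
- If $k\notin F_c$ and $F_k$ meets $F_c\cap W$, then $F_c\subseteq\mathrm{pa}(k)$.

We construct a diffeomorphism of $\mathbb R^{F_c}$ and extend it by the identity. Choose a point at which $\partial_ir_i\ne0$ for all $i\in F_c\cap D$. Near it,

$$v=\big(z_{F_c\cap N},(r_i)_{i\in\mathrm{pa}(c)\cap D}\big)$$

and $z_u$ are coordinates on $\mathbb R^{\mathrm{pa}(c)}$. Replace $z_u$ by an antiderivative $t$, in $z_u$, of the marginal density of $\mu$ in these coordinates. Let $y$ be the distribution function of $\tilde p_c$ evaluated at $z_c$. On a small box, the $F_c$-marginal of $\mu$ is then $dv\,dt\,dy$, and $r_c=\rho(v,t,y)$ has $\partial_y\rho\ne0$.

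Choose linearly independent smooth functions $\alpha(y),\beta(y)$ with integral zero and compact support in the $y$-interval. Take $\beta$ to be the derivative of a nonnegative bump function, so that $\int\beta\rho\,dy\ne0$. By the implicit function theorem, the equation

$$\int\!\!\int_t^{t+a\alpha(y)+b\beta(y)}\rho(v,s,y)\,ds\,dy=0 \tag{3}$$

has a smooth local solution $b=b(a,v,t)$ with $b(0,v,t)=0$. Put $a=\epsilon\chi(v,t)$ for a bump function $\chi$ of small support, and let $g=a\alpha+b\beta$. Define

$$S_1(v,t,y)=(v,t+g,y),\qquad S_2(v,t,y)=\Big(v,t,y+\int^y\partial_tg\Big),$$

where the integral starts at the lower end of the $y$-interval. For small $\epsilon\neq0$, these are compactly supported diffeomorphisms with the same Jacobian determinant $1+\partial_tg$. So $\varphi=S_2\circ S_1^{-1}$ preserves $\mu$ and $v$. Differentiating (3) in $t$, after substituting $a$ and $b$, gives

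$$\int(\rho\circ\varphi^{-1})(v,t,y)\,dy=\int\rho(v,t+g,y)(1+\partial_tg)\,dy=\int\rho(v,t,y)\,dy. \tag{4}$$

Set $q_u=p_u$, $\tilde q_i=\tilde p_i$ and $r_i'=r_i\circ\varphi^{-1}$. Each $r_i'$ depends only on $z_{F_i}$ and has mean one under $\tilde p_i$:

- For $i=c$, this is (4).
- If $F_c\subseteq\mathrm{pa}(i)$, only the parents of $i$ have been transformed.
- In all other cases $r_i'=r_i$.

By (1) we have a competitor, and it is regular for small $\epsilon$. The map $\varphi$ is not the identity, since $g\not\equiv0$, and it has compact support in a space of dimension $|F_c|\ge2$. So it is not a permuted elementwise map. ∎

### B.2 Proof of Prop. 4.3

The vector of at most $d-2$ density ratios to the unintervened regime has constant rank on some open set. Choose local coordinates in which it depends only on the first $d-2$ coordinates $v$. Modify the last coordinate, as in B.1, to make the unintervened law Lebesgue measure. Rotate the last two coordinates by an angle that is a bump function of $v$ and of the squared radius. This nontrivial, compactly supported diffeomorphism preserves the law of every regime. ∎

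### B.3 Proof of Cor. 4.4

With $d$ interventions, the argument for (2) identifies every regular model, as in [1, Thm. 4.2]. Thm. 4.2 and Prop. 4.3 now give the value of $\kappa(G)$. Recall from B.1 that a bottleneck $c$ satisfies $F_u\subseteq\mathrm{pa}(c)$.

(a) Without triangles, $u$ is surrounded exactly when it is a sink with a parent. If $c$ is a bottleneck, then a parent of $u$, a second child of $u$, or a child of $c$ would create a triangle. Conversely, if $u$ is a root whose only child is a sink, that child is a bottleneck.

(b) Node 1 is not surrounded. A node $c$ is not a bottleneck for it if some $k\notin\{1,c\}$ is a child of 1 and is not adjacent to $c$. For fixed $c$, these $d-2$ events are independent and have probability $1/4$. Take a union bound over $c$.

(c) Every non-root is surrounded, and all families are nested. ∎

## C Proof of Thm. 4.2(i)

### C.1 Construction of the model

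Take $\tilde p_i=\gamma$ and $p_u=\mathcal N(\sum_{j\in\mathrm{pa}(u)}z_j,1)$, so that $\mu$ is Gaussian. For $i\in N$, take $p_i=\mathcal N(1+\sum_{j\in\mathrm{pa}(i)}z_j,1)$.

For $i\in D$, let $H_i\subset\mathbb R^{F_i}$ and $\Sigma_i\subset\mathbb R^d$ be the hyperplanes $\sum_{j\in F_i}z_j=0$. Note that $\Sigma_i$ projects onto any set of coordinates that omits an element of $F_i$. For $j\in\mathrm{pa}(i)$, let $\nu_{ij}$ be the law under $\mu$ of $z_{F_i\setminus j}$ given $z_j=0$. Under $\nu_{ij}$, the coordinate $z_i$ is standard normal and independent of the others.

We take $p_i=r_i\gamma$, with $r_i$ given by the next lemma.

**Lemma C.1.** *For $i\in D$ there is a smooth $r_i>0$ on $\mathbb R^{F_i}$, with $\int r_i\gamma(z_i)\,dz_i=1$, such that:*

- **(R1)** *The map $z_i\mapsto r_i$ is an increasing bijection onto $(0,\infty)$, and $r_i=1$ on $H_i$.*
- **(R2)** *The critical set of $r_i$ is $H_i\cup K_i$, where $K_i$ is a countable set of isolated critical points accumulating at every point of $H_i$. Elsewhere $\partial_ir_i>0$.*
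- **(R3)** *Every open box contains points, differing only in $z_i$, at which the gradients $\nabla_{\mathrm{pa}(i)}r_i$ span $\mathbb R^{\mathrm{pa}(i)}$.*
- **(R4)** *Let $j\in\mathrm{pa}(i)$. If $g$ is bounded and continuous, and $\int g\,(r_i|_{z_j=\alpha}-1)\,d\nu_{ij}=0$ for all $\alpha$, then $g$ does not depend on $z_i$.*

*Proof.* We build a function with (R1) and (R2), and then perturb it. Use coordinates $x=z_{\mathrm{pa}(i)}\in\mathbb R^n$ and $t=\sum_{j\in F_i}z_j$. Put

$$K_i=\bigcup_{m\ge1}2^{-m}\mathbb Z^n\times\{-2^{-m}\}.$$

The balls of radius $\delta_a=|t_a|/4$ around the points $a=(x_a,t_a)\in K_i$ are disjoint. Let $\omega:[0,\infty)\to[0,1]$ be smooth and nondecreasing, zero only at $0$, and equal to $1$ on $[1/2,\infty)$. On $\{t<0\}$ define

$$T=t_a+(t-t_a)\,\omega\big(|(x,t)-a|^2/\delta_a^2\big)$$

in the ball around $a$, and $T=t$ outside the balls. Then $\nabla T=0$ on $K_i$, and $\partial_tT>0$ elsewhere. Also $T/t\in[3/5,5/3]$, and derivatives of $T$ of order $k$ are $O(|t|^{1-k})$. So $E=e^{1/T}\mathbf 1_{t<0}$ is smooth, has bounded derivatives of every order, and is flat on $H_i$. Set

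$$r^0=1-E+C(x)\,te^{-1/t}\mathbf 1_{t>0},$$

where the smooth positive function $C$ makes the $\gamma$-mean in $z_i$ equal to one. Then $r^0$ satisfies (R1) and (R2).

Let $\mathcal M$ consist of the smooth $r$ with $\gamma$-mean one that agree with $r^0$ to first order on $H_i\cup K_i$ and satisfy

$$|r-r^0|\le r^0/2,\qquad|\partial_ir-\partial_ir^0|\le\partial_ir^0/2.$$

All members satisfy (R1) and (R2). By dominated convergence, $\mathcal M$ is closed under locally uniform convergence of all derivatives, so it is a Baire space. Any member can be moved slightly towards $r^0$ to create slack in both inequalities. We may then add a small multiple of any smooth function that has $\gamma$-mean zero in $z_i$ and compact support off $H_i\cup K_i$.

For a fixed rational box, (R3) is an open condition. To see that it is dense, choose $n$ points with the same $x$ in a sub-box off the critical set. Add $\epsilon\eta$, where $\eta$ is a perturbation as above whose $x$-gradients at these points are the standard basis. The determinant of the gradients is a monic polynomial in $\epsilon$, hence nonzero for small $\epsilon\neq0$.

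For (R4), fix $j$, a tolerance, and a test function $\psi\in C_c^\infty(\mathbb R^{F_i\setminus j})$ with $\gamma$-mean zero in $z_i$. Consider the condition that $\psi$ lies within that tolerance, in $L^1(\nu_{ij})$, of the span of the functions $r|_{z_j=\alpha}-1$. It is open, by dominated convergence. To see that it is dense, add

$$\epsilon\,\psi\,\beta\big((z_j-\alpha)/h\big),$$

where $\beta$ is a bump function supported in $(-1,1)$ with $\beta(0)=1$, and $0<h<1$. For large $\alpha$, the support lies in $\{t>0\}$ and outside any given compact set. We can choose $\epsilon$ independently of $h$. By Scheffé's lemma, the perturbed sections at $\alpha$ and $\alpha+h$ differ by $\epsilon\psi+o(1)$ in $L^1$ as $h\to0$. This proves density.

Baire's theorem gives an $r$ that satisfies these conditions for all rational boxes and tolerances, all $j$, and a countable $L^1$-dense set of test functions. A function $g$ as in (R4) then annihilates every test function, so it is constant in $z_i$. ∎

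The model is regular, and (R3) shows that each $r_i$, $i\in D$, depends on all its parents. We need two further properties.

**Lemma C.2.** *For $m\in D$, the matrix $\partial(r_{u+1},\dots,r_m)/\partial(z_u,\dots,z_{m-1})$ is invertible on a dense open subset of $\mathbb R^{[m]}$.*

*Proof.* Work on the dense open set where $\partial_ir_i>0$ for $u<i\le m$. Define $V_N=0$, $V_u=1$ and $V_i=-\sum_{j\in\mathrm{pa}(i)}V_j\,\partial_jr_i/\partial_ir_i$. All rows but the last have common kernel spanned by $(V_u,\dots,V_{m-1})$. So the matrix is invertible exactly when $V_m\ne0$. By induction, $V_{\mathrm{pa}(m)}\ne0$ on a dense open set. This vector does not depend on $z_m$, so (R3) prevents $V_m$ from vanishing on a box. ∎

**Lemma C.3.** *Fix $z_N$ and $m\in W$. Let $\psi$ be a continuous injection of $\mathbb R^{[u,m]}$ into itself that preserves $r_{u+1},\dots,r_m$ and the marginal of $\mu(\cdot\mid z_N)$. Then $\psi$ is either the identity or a* mirror*, meaning that it reverses the order of $z_u$ on every joint level set of these ratios. There is at most one mirror.*

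*Proof.* By (R1), $(w,s)=(z_u,r_{u+1},\dots,r_m)$ are topological coordinates with range $\mathbb R\times(0,\infty)^{m-u}$. In them, $\psi(w,s)=(g(w,s),s)$. Each $g(\cdot,s)$ is strictly monotone, and the direction is independent of $s$ by continuity.

Suppose the direction is increasing. The open set $\{g>w\}$ equals its preimage under $\psi$, so $\arctan g-\arctan w$ has integral zero over it. It is therefore empty. The same holds for $\{g<w\}$, so $\psi$ is the identity. For two mirrors, this gives $\psi_1\psi_2=\mathrm{id}=\psi_1\psi_1$, hence $\psi_1=\psi_2$. ∎

In a continuous family of such maps over a connected parameter set, either all are the identity or all are mirrors.

### C.2 The critical hyperplanes

Fix a competitor, normalized as in App. A. For $i\in D$, call the $F_i$-slices contained in $\Sigma_i$ the *$i$-slices*.

**Lemma C.4.** *The map $\varphi$ sends each $i$-slice onto an $F_i$-slice, and $\partial\varphi_{F_i}/\partial z_{F_i}$ is constant on it. In particular, Lemma A.2(b) applies.*

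*Proof.* Write $F=F_i$ and $z=(a,y)$ with $a=z_F$. By (1), $\varphi$ maps the critical set of $r_i$ in $\mathbb R^d$ onto that of $r_i'$, which is a union of $F$-slices. By Lemma A.2(a), the slice over each $a\in K_i$ maps onto a slice. Taking limits in both $\varphi$ and $\varphi^{-1}$ gives the same for $a\in H_i$.

For fixed $y,\bar y$, the function $\varphi_F(\cdot,y)-\varphi_F(\cdot,\bar y)$ thus vanishes on $H_i\cup K_i$. Its derivatives tangent to $H_i$ vanish on $H_i$. Apply Rolle's theorem to each component, on the segments in direction $z_i$ from $K_i$ to $H_i$. In the limit, the derivative in $z_i$ vanishes on $H_i$ too. ∎

Let $e$ be the point of $\bigcap_{i\in D}\Sigma_i$ with $e_N=0$ and $e_u=1$. All $r_i$, $i\in D$, equal one at both $0$ and $e$.

**Lemma C.5.** *After reparametrizing the competitor's $u$-th coordinate,*

$$\mu'=\mu\qquad\text{and}\qquad\varphi_u(e)\ge\varphi_u(0). \tag{5}$$

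*Proof.* If $u$ is a root, make $q_u=\gamma$ and choose the sign. Otherwise, let $j\in\mathrm{pa}(u)$. Since $u$ is not surrounded, it has a child $b$ with $j\notin F_b$. Integrating (1) over the leaves in $\Sigma_b$ gives

$$p_u(z_u\mid z_{\mathrm{pa}(u)})=\lambda\,q_u(\varphi_u\mid z_{\mathrm{pa}(u)})\quad\text{on }\Sigma_b,$$

where $\lambda>0$ and $\varphi_u$ depend only on $z_{F_b}$.

Restrict to a line in $\Sigma_b$ along which only $w=z_u$ and $z_b$ vary, and write $\varphi_u=h(w)$. Neither $h$ nor $\lambda$ changes with $z_j$. Dividing the identities for $z_j=1$ and $z_j=0$ and taking logarithms gives $w=g(h(w))$, for some $g\in C^1(\mathbb R)$. So $h'\ne0$ and $h$ is proper, which makes $h$ a diffeomorphism of $\mathbb R$. Hence

$$\int\frac{|h'(w)|}{\lambda(w)}\,p_u(w\mid z_{\mathrm{pa}(u)})\,dw=1\quad\text{for all }z_j,$$

and completeness gives $\lambda=|h'|$.

Thus, on $\Sigma_b$, $\varphi_u$ is one of the two monotone transports of $p_u(\cdot\mid z_{\mathrm{pa}(u)})$ to $q_u(\cdot\mid z_{\mathrm{pa}(u)})$, evaluated at $z_u$. The choice is constant on $\Sigma_b$ by continuity, and the chosen transport does not depend on $z_j$. The choice is the same for all $j$ and $b$, because $\bigcap_{i\in D}\Sigma_i$ projects onto $\mathbb R^{[u]}$. So this transport depends on no parent. Undoing it gives $q_u=p_u$ and $\varphi_u=z_u$ on $\Sigma_b$. ∎

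**Lemma C.6.** *Let $c\in D$, and suppose that $r_i'=r_i$ for $u<i<c$. If $k\in D$ and $F_k$ meets $[u,c]$, then $\varphi_i=\pm z_i$ on $\Sigma_k$ for all $i\notin F_k$, with constant signs.*

*Proof.* Let $m=\min(F_k\cap W)$, so that $m\le c$ and $m<k$. The coordinates $B=[u,m-1]$ are free on each leaf of a $k$-slice.

Suppose $B\neq\emptyset$. On a leaf, the $|B|$ functions $r_{u+1},\dots,r_m$ depend only on $z_B$. The same holds for the competitor's ratios on the image leaf. Since $\Sigma_k$ projects onto $\mathbb R^{[m]}$, Lemma C.2 makes their differentials along the leaves independent on a dense subset of $\Sigma_k$. By Lemma A.1 and continuity of $D\varphi$, on every leaf $\varphi_B$ is a diffeomorphism of $z_B$ alone.

By Lemmas C.4 and C.5 and the hypothesis, this diffeomorphism satisfies the assumptions of Lemma C.3 for $[u,m-1]$. If it were a mirror on one leaf, it would be a mirror on all. The leaves through $0$ and $e$ would then carry the same mirror, giving $\varphi_u(e)<\varphi_u(0)$, contrary to (5). So $\varphi_B=z_B$ on $\Sigma_k$.

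Now fix $z_B$ as well, where $B$ may be empty. The map of the remaining free coordinates preserves $\gamma$. For each such coordinate $i$, (R2) gives $\partial_ir_i>0$ almost everywhere on $\Sigma_k$, because $\Sigma_i\ne\Sigma_k$ and $|F_i|\ge2$. Lemma A.1 and continuity on the connected set $\Sigma_k$ complete the proof. ∎

### C.3 Matching the mechanisms

We prove by induction on $c\in D$ that $r_c'=r_c$, after possibly changing the sign of the competitor's $c$-th coordinate. Such a change preserves (2), (5) and the earlier equalities.

Since $c$ is not a bottleneck, some family $F_k$ meets $F_c\cap W$ and is not nested with $F_c$. Any such $k$ lies in $W$.

**Case 1: $k$ can be chosen in $D$.** Put $I=F_c\cap F_k$ and $l=\max(c,k)$. Then $I\subseteq[c]$ and $l\notin I$. Lemma C.6 applies to both $\Sigma_c$ and $\Sigma_k$.

*Step 1: extending from the hyperplanes.* The sets $F_c\setminus I$ and $F_k\setminus I$ are nonempty and disjoint. So over each value of $z_I$ there are $c$-slices and $k$-slices, and any two of different kinds meet. Since $\varphi_I$ is constant on each slice, $\varphi_I=\theta(z_I)$ on $\Sigma_c\cup\Sigma_k$. The map $\theta$ is $C^1$, because the projection $\Sigma_c\to\mathbb R^I$ has a linear section.

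For $i\in F_k\setminus I$, the function $\varphi_i$ is constant on $k$-slices and equals $\pm z_i$ on $\Sigma_c$. It therefore equals $\pm z_i$ on $\Sigma_k$ too. The same holds with $c$ and $k$ exchanged, and all signs agree on the intersection. Thus

$$\varphi=\Theta\ \text{ on }\Sigma_c\cup\Sigma_k,\qquad\text{where }\ \Theta(z):=\big(\theta(z_I),(\pm z_i)_{i\notin I}\big).$$

*Step 2: $\Theta$ is injective and preserves $\mu$.* Suppose $\theta(x)=\theta(\bar x)$. The images of a $c$-slice over $x$ and a $k$-slice over $\bar x$ are full slices with the same $I$-coordinates, so they meet. Hence the slices themselves meet, and $x=\bar x$.

Two distinct hyperplanes span $\mathbb R^d$, so $D\varphi=D\Theta$ on $\Sigma_c\cap\Sigma_k$. Both absolute Jacobian determinants are constant on $l$-slices, by Lemmas C.4 and C.6. They therefore agree on $\Sigma_l$, and

$$(\mu\circ\Theta)\,|\det D\Theta|/\mu=1$$

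there. The left side does not depend on $z_l$, so the identity holds everywhere. Thus $\Theta$ is an injective local diffeomorphism preserving $\mu$.

*Step 3: $r_i'\circ\Theta=r_i$ for $u<i\le c$.* This holds on $\Sigma_c\cup\Sigma_k$, and both sides depend only on $z_{F_i\cup I}$. For $i<c$, that index set omits $l$. For $i=c$, it omits an element of $F_k$. In either case one of the two hyperplanes projects onto these coordinates, so the identity holds everywhere.

*Step 4: $\Theta_{[c-1]}$ depends only on $z_{[c-1]}$.* This is clear if $c\notin I$. Otherwise choose $j\in F_c\setminus F_k$, which is a parent of $c$. Then $\Theta_{F_c}=(\Xi(z_{F_c\setminus j}),\pm z_j)$ preserves the $F_c$-marginal of $\mu$. Change of variables at $z_j=0$ shows that $\Xi$ preserves $\nu_{cj}$. For $i\in I\setminus\{c\}$ and every $\alpha$, Step 3 gives

$$\int\arctan(\Xi_i)\,(r_c|_{z_j=\alpha}-1)\,d\nu_{cj}=\int\arctan(z_i)\,(r_c'|_{z_j=\pm\alpha}-1)\,d\nu_{cj}=0.$$

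The last equality holds because $r_c'$ has $\gamma$-mean one in $z_c$. By (R4), $\Xi_i$ does not depend on $z_c$.

*Step 5: conclusion.* For fixed $x=z_{[c-1]}$, the map $\Theta_c(x,\cdot)$ is injective. It is proper by Step 3, since $r_c'$ is continuous and positive while $r_c$ tends to $0$ and $\infty$. So it is onto $\mathbb R$. As $\Theta_{[c]}$ is injective, it follows that $\Theta_{[c-1]}$ is injective.

Also $\Theta_N=z_N$, so Lemma C.3 applies to $\Theta_{[u,c-1]}$ for each $z_N$. Since $\Theta=\varphi$ at $0$ and $e$, (5) excludes mirrors. Hence $\Theta_{[c-1]}$ is the identity. Then $\Theta_c(x,\cdot)$ preserves $\gamma$, so $\Theta_c=\pm z_c$. Step 3 now gives $r_c'=r_c$ up to this sign.

**Case 2: the only choice is $k=u$.** Then $u\in F_c$, and some $j\in\mathrm{pa}(u)$ lies outside $F_c$. We have $F_i\subseteq F_c$ for all $u<i<c$. Indeed, by induction $F_i$ meets $F_c\cap W$, so it is nested with $F_c$, and it omits $c$. Hence none of the ratios indexed by $[u+1,c]$ involves $z_j$, in either model.

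By (1), (2) and (5), the vectors $(r_{u+1},\dots,r_{c-1},r_c)$ and $(r_{u+1},\dots,r_{c-1},r_c')$ have the same law under $\mu(\cdot\mid z_N)$. Varying $z_j$ only shifts the mean of $z_u$. By completeness, the laws also agree given $z_N$ and $z_u$. The common ratios then determine $z_{[u+1,c-1]}$. So, by continuity, $r_c(x,\cdot)$ and $r_c'(x,\cdot)$ have the same law under $\gamma$ for every parent value $x$.

Take $x$ outside the countable projection of $K_c$, and put $h=r_c'(x,\cdot)$. A critical value $s$ of $h$ forces $\gamma\{|h-s|<\epsilon\}/\epsilon\to\infty$ as $\epsilon\to0$. By (R1) and (R2), this is possible only for $s=1$. By Rolle's theorem, every component of $\{h\ne1\}$ is therefore unbounded. Both $\{h<1\}$ and $\{h>1\}$ are nonempty, and $\{h=1\}$ is null. So these sets are two half-lines and a point, and $h$ is strictly monotone.

Equality of laws now gives $r_c'(x,z_c)=r_c(x,\pm z_c)$. The sets of $x$ for which each sign holds are closed and disjoint, and their union is dense. By connectedness, one sign holds for all $x$.

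**End of the proof.** After the induction, $\varphi$ preserves $z_N$, $\mu$ and every $r_i$. Lemma C.3 with $m=d$, together with (5), shows that $\varphi$ is the identity. All normalizations were elementwise, so the original $\varphi$ was elementwise. ∎

## D Proof of Thm. 4.6

Normalize as in App. A, so that $\tau_i=1\ne\sigma_i$, and write $w=z_u$. For $i\in A$, completing the square gives

$$s_i:=2(1-\sigma_i^2)\log(\sigma_ir_i)=m_i(w)^2-y_i^2,\qquad y_i=\frac{(1-\sigma_i^2)z_i-m_i(w)}{\sigma_i}.$$

For distinct $i,j\in A$, put $\Gamma_{ij}=\{y_i=y_j=0\}$. Let $\Gamma=\{y_A=0\}$.

**Step 1: slices.** Let $F=\{u,i,j\}$ and $w_0\ne0$. Where $w\ne0$, the form $ds_i\wedge ds_j$ vanishes exactly on $\Gamma_{ij}$. So the $F$-slice $S=\Gamma_{ij}\cap\{w=w_0\}$ is a connected component of

$$\{ds_i\wedge ds_j=0,\ s_i=m_i(w_0)^2\}.$$

The image of this set under $\varphi$ is a union of $F$-slices. By Lemma A.2(a), $\varphi(S)$ is an $F$-slice.

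Write $S=\{z_F=a\}$, and take two values $v,\bar v$ of the other coordinates. The local diffeomorphism $\varphi_F(\cdot,\bar v)^{-1}\circ\varphi_F(\cdot,v)$ fixes $a$ and preserves $s_i$ and $s_j$. Its derivative $L$ at $a$ therefore preserves $dw$. Let $\omega_i$ be the local inverse of $m_i^2$ near $w_0$. The preserved function

$$\omega_j(s_j)-\omega_i(s_i)=c_iy_i^2-c_jy_j^2+O(|z_F-a|^3),\qquad c_i,c_j\ne0,$$

shows that $L$ preserves a nondegenerate quadratic form on $\ker dw$. Hence $|\det L|=1$, and Lemma A.2(b) applies to $S$.

On each leaf of $S$, Lemma A.1 now gives $\varphi_k=\pm z_k$ for $k\in D\setminus\{i,j\}$. By continuity this holds on all of $\Gamma_{ij}$, where moreover $\varphi_F$ depends only on $w$. The sign equals $\partial_k\varphi_k$, so it is constant on $\Gamma_{ij}$ and consistent between pairs, which all contain $\Gamma$. We make every sign positive.

**Step 2: mechanisms.** Since $|A|\ge3$, every $k\in A$ is avoided by some pair. Thus $\varphi=(h(w),z_{-u})$ on $\Gamma$ for a $C^1$ function $h$, and hence on every $\Gamma_{ij}$. The tangent spaces of the $\Gamma_{ij}$ span $\mathbb R^d$ at points of $\Gamma$, so the two maps have the same derivative there. By (1),

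$$p_u(w\mid z_{\mathrm{pa}(u)})=q_u(h(w)\mid z_{\mathrm{pa}(u)})\,|h'(w)|.$$

So $h'\ne0$, and the range of $h$ is an interval of full measure, namely $\mathbb R$. Undoing $h$ gives $\mu'=\mu$. Each $F_k$, $k\ne u$, avoids some pair $\{i,j\}$, and $\Gamma_{ij}$ projects onto $\mathbb R^{F_k}$. Hence $r_k'=r_k$.

Now $\varphi$ preserves $\mu$ and all ratios. It also fixes $\Gamma$ pointwise, with $D\varphi=\mathrm{Id}$ there.

**Step 3: the map.** Put $b=(z_N,(r_k)_{k\in D\setminus A})$. Then $(b,w,y_A)$ are global coordinates, in which $\mu$ has density

$$\rho=\pi(b,w)\prod_{i\in A}\gamma(z_i).$$

For almost every $b$, we have $\int\pi(b,w)\,dw<\infty$. Fix such a $b$, and let $\psi$ be the diffeomorphism of $(w,y_A)$ induced by $\varphi$. It preserves orientation, the volume form $\Omega=\rho\,dw\wedge dy_A$, and each $s_i$. So it commutes with the flow of the smooth vector field $V$ defined by

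$$\iota_V\Omega=\bigwedge_{i\in A}ds_i.$$

This field is nonzero exactly on the set $R$ where at most one of $w$ and the $y_i$ vanishes. The set $R$ is connected, open and dense. The orbits in $R$ are the components of the level sets of $s_A$ in $R$.

Every such orbit has an end $y_i=\pm\sqrt{m_i(w)^2-s_i}$ along which $|w|\to\infty$ and all $|y_i|$ increase. The $w$-component of $V$ has absolute value $\prod_i|2y_i|/\rho$, and $\pi(b,\cdot)$ is integrable. So this end is reached in finite time. Since $\psi$ preserves maximal intervals of existence, it cannot shift such an orbit along itself. Therefore $\psi$ fixes every point of $R$ that it maps into the same orbit.

It follows that the fixed set of $\psi$ is open in $R$. Indeed, near a fixed point, a point and its image lie in one flow box and on one level set of $s_A$, hence on one orbit. The fixed set is also closed in $R$.

To see that it is nonempty, consider the point $(w,y_A)=(1,0)$. Its component in its level set consists of the point itself and $2^{|A|}$ orbits, which leave it in distinct directions. At this point $\psi$ is the identity to first order, so it maps each of these orbits to itself.

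Thus $\psi$ is the identity on $R$. By continuity, $\varphi$ is the identity for every $b$. All normalizations were elementwise, so the model is identified. ∎
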